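\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\w}{\omega}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A short proof of a dimension reduction bound]
{A short proof of the dimension reduction bound for optimal unions of subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
To fit a union of $l$ subspaces of dimension at most $k$ to data of rank $d$, one can cluster a random low dimensional image of the data and then fit a subspace to each of the original clusters. Aldroubi, Anastasio, Cabrelli and Molter showed that, for normalized data and with high probability, the resulting error is at most $(1+\e)e_0+\e\sqrt{l(d-k)}$, where $e_0$ is the optimal error. We give a short proof that uses no eigenvalues or singular values. Its main step is one application of the Cauchy--Schwarz inequality to the entries of an orthogonal projection. The same argument lowers $\sqrt{l(d-k)}$ to $\min\{\sqrt{d-k},\,1+\sqrt{k}\}$.
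\end{abstract}

\maketitle

\section{Introduction}

Given points $\F=\{f_1,\dots,f_m\}$ in $\R^N$, one often wants $l$ subspaces, each of dimension at most $k$, whose union is as close as possible to $\F$ in the least squares sense. Optimal unions, and an algorithm to search for them, were studied in \cite{ACM08}. The costly part of the search is deciding which points should share a subspace. After that, only $l$ separate least squares problems remain.

Aldroubi, Anastasio, Cabrelli and Molter \cite{AACM11} proposed to make this decision in a smaller space. They apply a random matrix to $\F$, partition the image optimally, and use the same partition for $\F$. Their main theorem \cite[Theorem 3.7]{AACM11} bounds the error of the model so obtained. In its proof, the Eckart--Young theorem turns the error of each cluster into a sum of eigenvalues of a Gram matrix. Lidskii's theorem \cite[Theorem III.4.1]{Bha97} and a comparison with singular values control the change in that sum. The clusters are then reassembled, so that an estimate for the whole Gram matrix can be applied.

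In this article we prove the theorem without passing through the spectrum. From any subspace in the small space we construct a subspace in the large one, and we compare the two errors directly (Lemma~\ref{lem-lift}). Adding over the clusters gives the result. The proof uses only orthogonal projections, polarization, the Cauchy--Schwarz inequality and one union bound. Under the original hypotheses, it gives a smaller error term and a slightly smaller probability of failure. Section~\ref{sec-related} says which ingredients come from earlier work.

\section{Preliminaries}

The positive integers $l$ and $k$ are fixed throughout, and the terminology is that of \cite{AACM11}.

\begin{definition}
A \emph{bundle} in $\R^N$ is a list $B=\{V_1,\dots,V_l\}$ of subspaces of dimension at most $k$. For data $\F=\{f_1,\dots,f_m\}\subseteq\R^N$, put
$$
e(\F,B)=\sum_{j=1}^m\min_{1\le i\le l}\dist^2(f_j,V_i),
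\qquad
e_0(\F)=\min_B e(\F,B).
$$
A bundle attaining $e_0(\F)$ is \emph{optimal} for $\F$.
\end{definition}

The minimum exists because $e(\F,B)$ is continuous in the orthogonal projections $P_{V_i}$ onto the $V_i$, and the orthogonal projections of rank at most $k$ form a compact set.

We write $\|x\|_2$ for the Euclidean norm of a vector and $\|X\|$ for the Frobenius norm of a matrix. If $X$ has columns $x_1,\dots,x_n$ and $V$ is a subspace, let
$$
E(X,V)=\sum_{j=1}^n\dist^2(x_j,V)=\|(I-P_V)X\|^2 .
$$

\begin{definition}\label{def-gen}
Let $\bS=\{S_1,\dots,S_l\}$ be a partition of $\{1,\dots,m\}$, with empty parts allowed, and let $M_i$ be the matrix with columns $f_j$, $j\in S_i$. Let $B=\{V_1,\dots,V_l\}$ be a bundle.
\begin{enumerate}
\item[(a)] $\bS$ is \emph{generated by} $B$ if, whenever $j\in S_i$, no member of $B$ is closer to $f_j$ than $V_i$. A partition generated by an optimal bundle is \emph{optimal} for $\F$.
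\item[(b)] $B$ is \emph{generated by} $\bS$ and $\F$ if each $V_i$ minimizes $E(M_i,V)$ over the subspaces $V$ of dimension at most $k$.
\end{enumerate}
\end{definition}

We need three facts about an orthogonal projection $Q\in\R^{n\times n}$. For any matrix $Y$ with columns $y_1,\dots,y_n$,
\begin{equation}\label{proj}
\|Q\|^2=\rank Q,\qquad
\|YQ\|\le\|Y\|,\qquad
\|YQ\|^2=\sum_{i,j}Q_{ij}\langle y_i,y_j\rangle .
\end{equation}
Indeed, $\|Q\|^2=\tr Q$, the rows of $YQ$ are projections of the rows of $Y$, and $\|YQ\|^2=\tr(Y^*YQ)$.

\section{Main results}

For $A\in\R^{r\times N}$, the reduced data are $A\F=\{Af_1,\dots,Af_m\}\subseteq\R^r$. We say that $A$ \emph{$\e$-preserves} a vector $x$ if
$$
\big|\,\|x\|_2^2-\|Ax\|_2^2\,\big|\le\e\|x\|_2^2 .
$$

\begin{definition}
Let $0<\e<1$. A random matrix $A_\w\in\R^{r\times N}$ satisfies the \emph{concentration inequality} with constant $c_0=c_0(\e)>0$ if
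\begin{equation}\label{conc}
\Pr\big(A_\w\text{ $\e$-preserves }x\big)\ge1-2e^{-rc_0}
\qquad\text{for every }x\in\R^N .
\end{equation}
\end{definition}

Errors scale quadratically with the data, so we take $\F$ to be \emph{normalized}, meaning that $\sum_j\|f_j\|_2^2=1$. Let $d$ be the dimension of the span of $\F$. If $d<k$, every bundle generated by a partition has error zero. We therefore assume $k\le d$, and set
$$
c_1=\min\big\{\sqrt{d-k},\ 1+\sqrt{k}\big\}.
$$
The following theorem is proved in Section~\ref{sec-proofs}.

\begin{theorem}\label{main}
Suppose that $\F=\{f_1,\dots,f_m\}\subseteq\R^N$ is normalized, that $0<\e<1$, and that $A_\w\in\R^{r\times N}$ satisfies \eqref{conc}. With probability at least $1-(2m^2+2m)e^{-rc_0}$, the inequality
\begin{equation}\label{bound}
e(\F,B_\w)\le(1+\e)\,e_0(\F)+\e c_1
\end{equation}
holds for every optimal partition $\bS_\w$ for $A_\w\F$ and every bundle $B_\w$ generated by $\bS_\w$ and $\F$.
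\end{theorem}

Theorem 3.7 of \cite{AACM11} asserts \eqref{bound} with $\sqrt{l(d-k)}$ in place of $c_1$, with probability exceeding $1-(2m^2+4m)e^{-rc_0}$. Since $c_1\le\sqrt{l(d-k)}$, it is contained in Theorem~\ref{main}.

The improvement carries over to the reduced dimension given in \cite[Corollary 3.10]{AACM11}.

\begin{corollary}\label{cor-dim}
Let $\F$ be normalized and let $\eta,\delta\in(0,1)$. Suppose that the entries of $A_\w$ are independent, and are either all $\mathcal N(0,1/r)$ or all uniform on $\{\pm1/\sqrt r\}$. If
$$
r\ge\frac{12(1+c_1)^2}{\eta^2}\,\ln\Big(\frac{2m^2+2m}{\delta}\Big),
$$
then, with probability at least $1-\delta$, every $B_\w$ as in Theorem~\ref{main} satisfies $e(\F,B_\w)\le e_0(\F)+\eta$.
\end{corollary}

\begin{proof}
These matrices satisfy \eqref{conc} with $c_0=\e^2/4-\e^3/6\ge\e^2/12$ for every $0<\e<1$ (see \cite{Ach03}). Apply Theorem~\ref{main} with $\e=\eta/(1+c_1)$, and use $e_0(\F)\le1$.
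\end{proof}

In particular, a dimension of order $k\eta^{-2}\ln(2m/\delta)$ suffices for all $l$ and $d$.

\section{Proofs}\label{sec-proofs}

\subsection{Background}

We first recall the standard passage from lengths to inner products (see \cite{AV99}).

\begin{lemma}\label{lem-pol}
Write $f_j=\|f_j\|_2\,u_j$ with unit vectors $u_j$. If $A$ $\e$-preserves the $m^2$ vectors $u_i+u_j$ $(i\le j)$ and $u_i-u_j$ $(i<j)$, then
\begin{equation}\label{ip}
|\langle x,y\rangle-\langle Ax,Ay\rangle|\le\e\|x\|_2\|y\|_2
\qquad\text{for all }x,y\in\F .
\end{equation}
\end{lemma}

\begin{proof}
The zero vector is always $\e$-preserved. So, for all $i\le j$, polarization gives
$$
4\,|\langle u_i,u_j\rangle-\langle Au_i,Au_j\rangle|
\le\e\|u_i+u_j\|_2^2+\e\|u_i-u_j\|_2^2=4\e .
$$
Multiply by $\|f_i\|_2\|f_j\|_2/4$.
\end{proof}

\subsection{Lifting a subspace and proof of Theorem \ref{main}}

The next lemma is deterministic. It can therefore be applied to clusters and subspaces that depend on $A$.

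\begin{lemma}\label{lem-lift}
Let $A\in\R^{r\times N}$ satisfy \eqref{ip}, and let $X$ be a matrix whose columns $x_1,\dots,x_n$ belong to $\F$. For every subspace $W\subseteq\R^r$ of dimension at most $k$, there is a subspace $V\subseteq\R^N$ of dimension at most $k$ such that
$$
E(X,V)\le E(AX,W)+\e c_1\|X\|^2 .
$$
\end{lemma}

\begin{proof}
If $\rank X\le k$, let $V$ be the column space of $X$. Otherwise, let $R=X^*(\R^N)$ be the row space of $X$, and choose a $k$-dimensional subspace $L$ with
$$
X^*A^*(W)\subseteq L\subseteq R .
$$
Put $V=X(L)$ and $Q=P_R-P_L$. Then $\dim V\le k$, and $Q$ is an orthogonal projection of rank at most $d-k$.

Since $XP_R=X$, the columns of $X-XQ=XP_L$ lie in $V$. Hence
$$
E(X,V)\le\|XQ\|^2 .
$$
Since $Q$ vanishes on $X^*A^*(W)$, we have $P_WAXQ=(QX^*A^*P_W)^*=0$. Hence, by \eqref{proj},
$$
\|AXQ\|^2=\|(I-P_W)AXQ\|^2\le E(AX,W).
$$
Subtracting, and then using \eqref{proj}, \eqref{ip} and the Cauchy--Schwarz inequality, we get
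\begin{align*}
E(X,V)-E(AX,W)
&\le\|XQ\|^2-\|AXQ\|^2\\
&=\sum_{i,j}Q_{ij}\big(\langle x_i,x_j\rangle-\langle Ax_i,Ax_j\rangle\big)\\
&\le\e\sum_{i,j}|Q_{ij}|\,\|x_i\|_2\|x_j\|_2\\
&\le\e\|Q\|\,\|X\|^2\le\e\sqrt{d-k}\,\|X\|^2 .
\end{align*}
This bound is all that the theorem of \cite{AACM11} requires.

For the other bound, note that $XQ=X(I-P_L)$, so the same computation applies with $I-P_L$ in place of $Q$. In the last sum, $I$ contributes at most $\|X\|^2$, and $P_L$ contributes at most $\|P_L\|\,\|X\|^2=\sqrt k\,\|X\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix an optimal bundle $\{V_1^0,\dots,V_l^0\}$ for $\F$, and let $p_j$ be a point of $\bigcup_iV_i^0$ nearest to $f_j$. The $m$ vectors $f_j-p_j$ and the $m^2$ vectors of Lemma~\ref{lem-pol} do not depend on $\w$. By \eqref{conc} and the union bound, $A=A_\w$ $\e$-preserves all of them with probability at least $1-2(m^2+m)e^{-rc_0}$. Assume that it does. Then \eqref{ip} holds. Also, each $Ap_j$ lies in a member of the bundle $\{A(V_1^0),\dots,A(V_l^0)\}$, so
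\begin{equation}\label{down}
e_0(A\F)\le\sum_{j=1}^m\|A(f_j-p_j)\|_2^2\le(1+\e)\,e_0(\F).
\end{equation}

Let $\{W_1,\dots,W_l\}$ be an optimal bundle for $A\F$ that generates $\bS_\w$. Write $B_\w=\{V_1,\dots,V_l\}$, and let $M_1,\dots,M_l$ be the matrices into which $\bS_\w$ divides $\F$. By Definition~\ref{def-gen}(b), $V_i$ fits $M_i$ at least as well as the subspace that Lemma~\ref{lem-lift} constructs from $W_i$. Since $\sum_i\|M_i\|^2=1$,
\begin{align*}
e(\F,B_\w)\le\sum_{i=1}^lE(M_i,V_i)
&\le\sum_{i=1}^l\Big(E(AM_i,W_i)+\e c_1\|M_i\|^2\Big)\\
&=e_0(A\F)+\e c_1 .
\end{align*}
Together with \eqref{down}, this is \eqref{bound}.
\end{proof}

\begin{remark}
Equality can occur in Lemma~\ref{lem-lift}. Take $N=r=d=k+1$, and let $\F$ consist of the columns of $X=d^{-1/2}I$. Let $W$ be the hyperplane orthogonal to $(1,\dots,1)$, and let $A=P_W$. Then \eqref{ip} holds with $\e=1/d$, and $E(AX,W)=0$. Every $V$ of dimension at most $k$ has $E(X,V)\ge1/d=\e c_1\|X\|^2$.
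\end{remark}

\section{Conclusions and related work}\label{sec-related}

The reduction scheme and the plan of comparing errors cluster by cluster come from \cite{AACM11}. That paper also uses Lemma~\ref{lem-pol}, quoting it from Arriaga and Vempala, and our inequality \eqref{down} is its Lemma 4.7. The simplification lies in Lemma~\ref{lem-lift}. It replaces the theorems of Eckart--Young and Lidskii, the two perturbation estimates derived from them \cite[Corollary 4.2 and Lemma 4.6]{AACM11}, and the estimate for the whole Gram matrix \cite[Proposition 4.5]{AACM11}. The factor $\sqrt l$ disappears because each cluster is charged in proportion to its own mass $\|M_i\|^2$.

The ideas behind Lemma~\ref{lem-lift} have precedents. Testing a matrix against a projection, instead of computing its eigenvalues, is the idea of Ky Fan's variational principle \cite{Fan49}. Additive errors of the form $\sqrt k$ times the Frobenius distance between two Gram matrices are familiar in low rank approximation \cite{DKM06}. Projections acting on the indices of the data were used to analyze dimension reduction for $k$-means in \cite{BZD10}, and for general constrained low rank approximation in \cite{CEMMP15}.

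The closest computation we know is the tail estimate in Musco and Musco's simplified account of the latter work \cite[Claim 4]{MM20}. Our bound with $1+\sqrt k$ is essentially that estimate, applied to one cluster. It does not by itself imply the theorem of \cite{AACM11}, because $l(d-k)$ can be much smaller than $k$. To cover every $d$, we take the complement of $L$ inside the row space of the cluster, where it has dimension at most $d-k$.

Longer arguments give relative error bounds, which are better than \eqref{bound} when $e_0(\F)$ is small. For Gaussian matrices, the results of \cite{CEMMP15,MM20}, applied with rank $lk$, give a factor $1+\eta$ when $r$ is of order $(lk+\ln(1/\delta))/\eta^2$. Their proofs split the data by its singular value decomposition, and need a subspace embedding and a cross term estimate besides the tail estimate. Kerber and Raghvendra \cite{KR14} use coresets and nets to obtain a relative error for affine projective clustering in a dimension independent of $l$, of order $k^2\eta^{-3}\ln((k+1)/\eta)\ln m$. See \cite{CW22} for further results by way of coresets. None of these results is used in our proof.

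\end{document}
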